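\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{applemma}{Lemma}[section]
\newtheorem{apptheorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1:} \textit{Proof.} }
\newcommand{\done}{\hfill$\square$}

\begin{document}

\begin{center}
\large\textsc{Which expectations, probabilities and jumps can be estimated under measurement error?}\normalsize\\[.15in]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.}
We study the model $X=Y+Z$, where the error $Z$ is independent of $Y$ and has a known distribution. We ask which expectations $Eg(Y)$ can be estimated consistently for every latent distribution $F_Y$ under which they are finite. If $Z$ has a density, this is possible exactly when $Eg(Y)$ is identified, $g$ is a pointwise limit of continuous functions, and $1+|g|$ is at most a constant multiple of its lower semicontinuous envelope. A sample mean of transformed observations is then consistent. If $Z$ has an atom, identification alone is necessary and sufficient. When $F_Y$ is identified, the estimable events are therefore the sets that are both $F_\sigma$ and $G_\delta$ in the first case, and all Borel sets in the second. For every other error that identifies $F_Y$, they form a class strictly between these two. For distribution functions, interval probabilities and jumps we give necessary and sufficient conditions that cover every error distribution. Jumps can be estimable even though the characteristic function of $Z$ vanishes outside a set of arbitrarily small measure. Over mixtures of atoms and a density, jumps are estimable exactly when the set where this function does not vanish is Bohr dense. We show that Bohr density is not enough for unrestricted $F_Y$.

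\medskip
\noindent\textbf{Keywords and phrases.} Measurement error; universal consistency; identification; jumps of a distribution function; first Baire class; Bohr topology.

\medskip
\noindent\textbf{MSC 2020}: Primary 62G05, 62G20; secondary 60E10, 42A55.

\section{Introduction}

When a random variable $Y$ is observed exactly, the law of large numbers gives a consistent estimator of $Eg(Y)$ for every Borel function $g$ and every distribution under which the expectation is finite. We ask how much of this remains true when only a random sample $\{X_j\}_{j=1}^n$ from $X=Y+Z$ is available. The error $Z$ is independent of $Y$, and has a known distribution $F_Z$ with characteristic function $\Phi_Z$.

Let $\mathcal P_g$ be the set of distributions $F$ with $\int|g|\,dF<\infty$. We call $g$, or $Eg(Y)$, \emph{identified} if any two members of $\mathcal P_g$ that give the same distribution of $X$ give the same value of $Eg(Y)$. We call it \emph{estimable} if some sequence of Borel statistics converges in probability to $Eg(Y)$ for every $F_Y\in\mathcal P_g$. A set is estimable if its indicator is. Leading examples are the distribution function $F_Y(x)$, the interval probability $F_Y(x,y):=F_Y(y)-F_Y(x)$ and the jump $p_x:=P(Y=x)$.

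Most work on such functionals assumes that $Y$ has a smooth density. See Fan (1991), Hall and Lahiri (2008) and Dattner et al.\ (2011) for distribution functions, and Butucea and Comte (2009) and Pensky (2017) for general linear functionals. Jumps were studied by van Es et al.\ (2008), Gugushvili et al.\ (2011) and Lee et al.\ (2013) for mixtures of finitely many atoms and a density. Kaiser (2025) treats arbitrary distribution functions by means of Neumann sums. Our starting point is Mynbaev, Martins-Filho and Brown (2026). With no structural restriction on $F_Y$, they construct consistent estimators of $p_x$, and of $F_Y(x)$ and $F_Y(x,y)$ at continuity points, provided that $\Phi_Z$ has no zeros. Their results raise two questions. Which other functionals can be estimated in this generality? And what does each functional require of the error?

On the second question, it is well known that $F_Y$ as a whole is identified exactly when
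\[
U:=\{t\in\R:\Phi_Z(t)\ne0\}
\]
is dense. Density estimation in the presence of zeros is considered by Devroye (1989), Meister (2009), Carrasco and Florens (2011) and Belomestny and Goldenshluger (2021). That work does not determine when a jump can be estimated without identification of $F_Y$, or when an identified expectation has no consistent estimator.

We answer the first question completely for errors with a density and for errors with an atom. With a density, $g$ is estimable if and only if it is identified, is of the first Baire class, and satisfies a condition that excludes tall narrow spikes (Theorem~\ref{thm:density}). The last two conditions are the same for normal, Laplace and uniform errors. Whenever any estimator is consistent, so is a sample mean of transformed observations. With an atom, however small, every identified $g$ is estimable (Theorem~\ref{thm:atom}). When $U$ is dense, these two answers characterize the two types of error (Theorem~\ref{thm:tri}). For errors with neither a density nor an atom the estimable events then lie strictly in between, and we do not describe them exactly.

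For $F_Y(x)$, $F_Y(x,y)$ and $p_x$ we answer the second question for every $F_Z$. The first two are estimable if and only if $U$ is dense. Jumps require much less, and Theorem~\ref{thm:jump} gives the exact condition. If $F_Y$ is known to be a mixture of atoms and a density, the exact condition is that $U$ be dense in the Bohr topology (Theorem~\ref{thm:bohr}). The two conditions differ (Theorem~\ref{thm:sep}). Thus the passage from mixtures to arbitrary latent distributions changes which errors allow a jump to be recovered.

Several of our tools have a history. Topological obstructions to consistency go back to Le Cam and Schwartz (1960), Cover (1973) and Dembo and Peres (1994); see also Boeken et al.\ (2026). The necessity of the first Baire class is an instance of their argument. The separation argument in Lemma~\ref{lem:dual} is a weighted version of one in Odell and Rosenthal (1975). On compact groups, sets that carry the spectrum of no measure with an atom are called semi-Riesz sets, and their relation to localized functions is due to Werner (1997) and L\"ucking (2014). Bohr dense sets on which the transform of an atomless measure stays large appear in Katznelson (1973) and Saeki (1980). Theorem~\ref{thm:sep} needs a transform that vanishes exactly on an open Bohr dense set, and we construct one directly.

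Section~\ref{sec:motiv} motivates our estimators. Section~\ref{sec:main} states the results for expectations, probabilities and jumps, and Section~\ref{sec:concl} concludes. Proofs are in Appendix~\ref{app:proofs}. Appendix~\ref{app:ext} treats multivariate and non-additive errors.

\medskip
\noindent\textbf{Notation.}
A distribution function and its measure are denoted by the same symbol. $\chi_S$ is the indicator of $S$, $\delta_y$ is the unit mass at $y$, $\star$ is convolution, and $a_+:=\max\{a,0\}$. $C_0$ is the space of real continuous functions vanishing at infinity. We write $\|f\|_\infty:=\sup|f|$, $\|f\|_L:=\int|f|$, and $\|\sigma\|$ for the total variation norm of a finite signed measure. The Fourier transform is $(\F\sigma)(t):=\int e^{ity}d\sigma(y)$, and likewise for integrable functions. An $F_\sigma$ set is a countable union of closed sets, and a $G_\delta$ set is the complement of one.

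\section{Motivation for the estimators}\label{sec:motiv}

Call an estimator \emph{direct} if it has the form $n^{-1}\sum_{j=1}^n\Gamma_n(X_j)$, with $\Gamma_n$ bounded, Borel and nonrandom. Its expectation is $\int A\Gamma_n\,dF_Y$, where
\[
(A\Gamma)(y):=E\,\Gamma(y+Z).
\]
Let $g$ be bounded. If a direct estimator is asymptotically unbiased at every discrete $F_Y$, then
\begin{equation}\label{eq:bp}
A\Gamma_n\to g\ \text{ pointwise},\qquad \sup_n\|A\Gamma_n\|_\infty<\infty .
\end{equation}
The first property follows by taking point masses, and the second from the uniform boundedness principle on the space of discrete signed measures. Conversely, \eqref{eq:bp} gives asymptotic unbiasedness at every $F_Y$ by bounded convergence.

Mynbaev et al.\ (2026) choose a smooth approximation $W$ to the target and solve $A\Gamma=W$ by dividing by $\Phi_Z$. When $\Phi_Z$ has zeros, a prescribed $W$ may be unattainable. We therefore search among the attainable functions, and show that the search succeeds whenever $g$ is identified.

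Let $\mathcal N$ be the space of finite real signed measures $\sigma$ with $\sigma\star F_Z=0$, or equivalently with $\F\sigma=0$ on $U$. Since $0\in U$, the positive and negative parts of such a measure have equal mass. Normalizing them shows that $g$ is identified if and only if
\begin{equation}\label{eq:id}
\int g\,d\sigma=0\quad\text{for every }\sigma\in\mathcal N\text{ with }\int|g|\,d|\sigma|<\infty .
\end{equation}
We use two subspaces of $C_0$:
\begin{align*}
\mathcal W_1&:=\{AK:K\in C_0\},\\
\mathcal W_2&:=\{\F H: H\text{ is continuous, has compact support in }U,\ H(-t)=\overline{H(t)}\}.
\end{align*}
A finite real measure annihilates either of them if and only if it belongs to $\mathcal N$. For $\mathcal W_1$ this follows from $\int AK\,d\sigma=\int K\,d(\sigma\star F_Z)$. For $\mathcal W_2$ it follows from $\int\F H\,d\sigma=\int H\,\F\sigma\,dt$, on taking $H=\psi\,\overline{\F\sigma}$ with $\psi$ even and nonnegative.

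To allow unbounded $g$, define the lower semicontinuous envelope of $1+|g|$ and the associated norm,
\[
w(y):=1+\lim_{\varepsilon\downarrow0}\ \inf_{|u-y|<\varepsilon}|g(u)|,\qquad \|f\|_w:=\sup_y\frac{|f(y)|}{w(y)} .
\]
Then $1\le w\le1+|g|$.

\begin{condition}\label{A1}
1. (First Baire class) $g$ is a pointwise limit of continuous functions; 2. (No spikes) $|g|\le Mw$ for some constant $M$.
\end{condition}

Part 2 holds if $g$ is bounded or if $|g|$ is lower semicontinuous. Both parts hold for continuous functions, for indicators of intervals, points and closed sets, and for $\log|y|$ and $1/y$ when these are set to zero at the origin.

Under Assumption~\ref{A1} there are functions $f_k\in C_0$ with
\begin{equation}\label{eq:fk}
f_k\to g\ \text{ pointwise},\qquad |f_k|\le Mw .
\end{equation}
Indeed, since $w$ is lower semicontinuous, there are continuous compactly supported $w_k\ge0$ increasing to $w$. It suffices to truncate the $k$th continuous approximation to $g$ at $\pm Mw_k$. Fix any sequence satisfying \eqref{eq:fk}, and let $\mathcal C_k$ be the convex hull of $f_k,f_{k+1},\dots$.

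\begin{lemma}\label{lem:dual}
Suppose Assumption~\ref{A1} holds and $g$ is identified. Let $\mathcal W$ be $\mathcal W_1$ or $\mathcal W_2$. Then, for every $k$,
\[
\inf\{\|W-f\|_w: W\in\mathcal W,\ f\in\mathcal C_k\}=0 .
\]
\end{lemma}

The convex hull is needed because the individual functions $f_k$ may fail to be identified when their limit is.

\section{Consistent deconvolution estimators}\label{sec:main}

\subsection{Estimation of $Eg(Y)$}\label{sec:g}

Write $\theta:=Eg(Y)$. Fix a sequence $K_1,K_2,\dots$ of smooth compactly supported functions that is dense in $C_0$. Under Assumption~\ref{A1}, define
\begin{equation}\label{eq:crit}
Q_n(l,k):=\inf_{f\in\mathcal C_k}\|AK_l-f\|_w+\frac1k+n^{-1/4}\|K_l'\|_L .
\end{equation}
Let $(l_n,k_n)$ minimize $Q_n$ over $l,k\le n$, and let $r_n$ be the minimum. These quantities do not depend on the data. Our direct estimator is
\[
\hat\theta_n:=\frac1n\sum_{j=1}^nK_{l_n}(X_j).
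\]
For $F_Y\in\mathcal P_g$, put $\beta(u):=\sup_{k\ge u}|Ef_k(Y)-\theta|$. By \eqref{eq:fk} and dominated convergence, $\beta(u)\to0$ as $u\to\infty$.

\begin{theorem}\label{thm:direct}
Let $F_Z$ be arbitrary and suppose Assumption~\ref{A1} holds. For every $F_Y\in\mathcal P_g$,
\begin{equation}\label{eq:bv}
|E(\hat\theta_n)-\theta|\le r_nEw(Y)+\beta(1/r_n),\qquad V(\hat\theta_n)\le \frac{r_n^2}{\sqrt n}.
\end{equation}
Moreover, the following statements are equivalent:
\begin{enumerate}
\item $g$ is identified;
\item $r_n\to0$;
\item $\hat\theta_n\to\theta$ almost surely and in quadratic mean for every $F_Y\in\mathcal P_g$;
\item $g$ is estimable.
\end{enumerate}
\end{theorem}

\begin{remark}[Moments]
Every integer moment $EY^k$ is estimable under every error distribution, with no moment condition on $Z$. Indeed, $\F\sigma$ vanishes near zero for $\sigma\in\mathcal N$, and $k$ differentiations give \eqref{eq:id}. The same is true of $Ee^Y$. In that case $z\mapsto\int e^{zy}d\sigma(y)$ is continuous on the strip $0\le\operatorname{Re}z\le1$, analytic inside it and zero on a boundary segment, so it vanishes identically.
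\end{remark}

Knowledge of $F_Z$ can be replaced by a random sample $Z_1,\dots,Z_m$ of errors, the sampling scheme of Johannes (2009). Let $N:=\min\{n,m\}$. Define $\hat Q_N$ by \eqref{eq:crit}, with $N$ in place of $n$ and $m^{-1}\sum_jK_l(\cdot+Z_j)$ in place of $AK_l$. Let $(\hat l,\hat k)$ be its first minimizer over $l,k\le N$, and put $\tilde\theta_n:=n^{-1}\sum_jK_{\hat l}(X_j)$. This estimator uses no prior information about $F_Z$ or $U$.

\begin{theorem}\label{thm:unknown}
Suppose Assumption~\ref{A1} holds and $m\to\infty$ as $n\to\infty$. Then $\tilde\theta_n\overset{p}{\to}\theta$ for every $F_Z$ under which $g$ is identified and every $F_Y\in\mathcal P_g$.
\end{theorem}

The next theorem shows that, for errors with a density, no estimator of any form reaches beyond Theorem~\ref{thm:direct}.

\begin{theorem}\label{thm:density}
Suppose $Z$ has a density. A Borel function $g:\R\to\R$ is estimable if and only if it is identified and satisfies Assumption~\ref{A1}. Assumption~\ref{A1} is necessary even if consistency is required only at the discrete members of $\mathcal P_g$.
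\end{theorem}

For example, under normal errors the heaping probability $P(Y\in\mathbb Z)$ and the mean $EY$ are estimable. The expectation $E[Y\chi_{\mathbb Z}(Y)]$ is identified, but it violates Assumption~\ref{A1}.2. Hence no estimator is consistent for it at all distributions under which it is finite.

The answer changes if $q:=P(Z=z_0)>0$ for some $z_0$. Subtracting $z_0$ from $X$ and $Z$, we may take $z_0=0$. Then $qF_Y\le F_X$ as measures, so the data can bound the error of an approximation to $g$. For a Borel function $v\ge0$, define
\[
\Gamma_{l,v}:=K_l-\frac1q(AK_l-v)_+,\qquad
\hat L_n(v):=\max_{l\le n}\Big\{\frac1n\sum_{j=1}^n\Gamma_{l,v}(X_j)-n^{-1/4}\|\Gamma_{l,v}\|_\infty\Big\}.
\]

\begin{theorem}\label{thm:atom}
Suppose $P(Z=0)=q>0$. For every Borel $v:\R\to[0,\infty)$ and every $F_Y$, almost surely,
\[
\hat L_n(v)\to L(v):=\inf\Big\{\int v\,dG: G\text{ is a distribution with }G\star F_Z=F_X\Big\}.
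\]
A Borel function $g:\R\to\R$ is estimable if and only if it is identified. In that case $\hat L_n(g+2|g|)-\hat L_n(2|g|)\to\theta$ almost surely for every $F_Y\in\mathcal P_g$.
\end{theorem}

\begin{remark}[Direct estimators can fail]
Let $D$ be the distribution on the integers whose characteristic function is the $2\pi$-periodic extension of $(1-|t|)_+$. Let $F_Z$ be the equal mixture of $D$ and the standard normal distribution, so that $U=\R$. By Theorem~\ref{thm:atom}, $g=\chi_{\mathbb Q\cap[0,1)}$ is estimable. The measure $\sigma\{k\}:=(-1)^kD\{k\}$ satisfies $\sigma\star D=0$, so $\sigma\star F_Z$ has a density. If \eqref{eq:bp} held, then $y\mapsto\int g(y+u)\,d\sigma(u)$ would be the pointwise limit of the continuous functions $\int\Gamma_n(y+u)\,d(\sigma\star F_Z)(u)$. But on $[0,1)$ it equals $D\{0\}g$, which has no point of continuity there. This contradicts Baire's theorem (fact (ii) in Appendix~\ref{app:proofs}). So no direct estimator is asymptotically unbiased for every $F_Y$.
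\end{remark}

\subsection{Estimation of $F_Y(x)$, $F_Y(x,y)$ and $P(Y\in B)$}\label{sec:B}

For distribution functions and interval probabilities the exact condition on the error is simple.

\begin{corollary}\label{cor:cdf}
Let $F_Z$ be arbitrary. If $U$ is dense, every $g$ satisfying Assumption~\ref{A1} is estimable. This includes $F_Y(x)$ and $F_Y(x,y)$ for all $x<y$, whether or not these are continuity points. If $U$ is not dense, no $F_Y(x)$ and no $F_Y(x,y)$ is identified, even among distributions with a density.
\end{corollary}

For general events and errors with a density there are only two possibilities. Either the probability can be estimated consistently, or no estimator improves in the worst case on the constant $1/2$.

\begin{corollary}\label{cor:events}
Suppose $Z$ has a density and $U$ is dense. A Borel set $B$ is estimable if and only if it is both $F_\sigma$ and $G_\delta$. If it is not, then for every sequence of estimators $T_n$ there is a point mass $F_Y$ with
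\[
\limsup_{n\to\infty}E|T_n-P(Y\in B)|\ge\tfrac12 .
\]
\end{corollary}

Under such errors each jump is estimable, but the sum of the jumps over a countable dense set is not. The next theorem shows that the two classes of events found so far determine the type of the error.

\begin{theorem}\label{thm:tri}
Suppose $U$ is dense.
\begin{enumerate}
\item[(a)] Every Borel set is estimable if and only if $Z$ has an atom.
\item[(b)] The estimable Borel sets are exactly those that are both $F_\sigma$ and $G_\delta$ if and only if $Z$ has a density.
\end{enumerate}
For all other errors the class of estimable sets lies strictly between these two classes.
\end{theorem}

\subsection{Estimation of a jump $p_x$ of $F_Y$}\label{sec:px}

Let $H$ be continuous, real and even, with compact support in $U$. Define
\begin{equation}\label{eq:phat}
\hat p_x:=\frac1n\sum_{j=1}^nK_H(X_j-x),\qquad K_H(u):=\int_Ue^{itu}\frac{H(t)}{\Phi_Z(t)}\,dt .
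\end{equation}
This has the form of the jump estimator of Mynbaev et al.\ (2026). The difference is that $H$ is no longer required to be a dilation of a fixed kernel.

\begin{theorem}\label{thm:jump}
Let $F_Z$ be arbitrary. The following statements are equivalent:
\begin{enumerate}
\item $p_x$ is identified for some $x$;
\item every finite signed measure whose Fourier transform vanishes on $U$ is atomless;
\item for all $h,\varepsilon>0$ there is an $H$ as above with $\chi_{\{0\}}-\varepsilon\le\F H\le\chi_{(-h,h)}+\varepsilon$;
\item $p_x$ is estimable for every $x$.
\end{enumerate}
With $H$ as in statement 3, for every $F_Y$ and $x$,
\begin{equation}\label{eq:jb}
-\varepsilon\le E(\hat p_x)-p_x\le P(0<|Y-x|<h)+\varepsilon,\qquad V(\hat p_x)\le\frac1n\Big(\int_U\frac{|H|}{|\Phi_Z|}\Big)^2 .
\end{equation}
\end{theorem}

These conditions are far weaker than density of $U$, and they are compatible with polynomial rates.

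\begin{corollary}\label{cor:sparse}
\begin{enumerate}
\item[(a)] Every jump is estimable if $U$ contains arbitrarily long intervals, or if it contains $j^{3/2}$ for all $j\in\mathbb N$. For each $\varepsilon>0$ there is an error with a bounded density for which $U$ has Lebesgue measure less than $\varepsilon$, every $p_x$ is estimable, and no $F_Y(x)$ is identified.
\item[(b)] Suppose $Z$ has a bounded density. Suppose that, for some $c>0$, some $\rho>1/2$ and all large $T$, we have $|\Phi_Z|\ge cT^{-\rho}$ on some interval of length $cT$. If $P(0<|Y-x|<u)\le Cu^s$ for all $u>0$, where $s>0$, then a choice of $H$ depending only on $n$, $s$ and $F_Z$ gives
\[
\operatorname{MSE}(\hat p_x)=O\big(n^{-2s/(2s+2\rho-1)}\big).
\]
For each $\rho>1$ there are such errors with $U$ not dense.
\end{enumerate}
\end{corollary}

The exponent in (b) is the one that Gugushvili et al.\ (2011) obtain, for $\Phi_Z$ without zeros, when $F_Y$ consists of one atom and a density of Sobolev order $s-1/2$. Here it is attained although $F_Y$ need not be identified.

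We turn to the class of \emph{mixtures}, by which we mean distributions with no singular continuous component. Their atoms may be infinite in number and at unknown locations, and their density is unrestricted. For this class the condition on the error is arithmetic. A \emph{Bohr set} is a set of the form
\begin{equation}\label{eq:bohr}
\{t\in\R:|e^{ity_j}-e^{it_0y_j}|<\varepsilon,\ j=1,\dots,d\},\qquad t_0,y_1,\dots,y_d\in\R,\ \varepsilon>0 .
\end{equation}
We say that $U$ is \emph{Bohr dense} if it meets every Bohr set.

To define an estimator, let $t_1=0,t_2,t_3,\dots$ be dense in $U$ and let $\hat\Phi_X$ be the empirical characteristic function. Put
\[
D_n(G):=\max\Big\{\Big|\frac{\hat\Phi_X(t_l)}{\Phi_Z(t_l)}-(\F G)(t_l)\Big|: l\le n,\ |\Phi_Z(t_l)|\ge n^{-1/4}\Big\}.
\]
Let $\mathcal G_k$ consist of the distributions $a\delta_x+\sum_{l=1}^ka_l\delta_{y_l}+f(y)\,dy$ with $a,a_l\ge0$, $1/k\le|y_l-x|\le k$ and $0\le f\le k\chi_{[-k,k]}$. Fix a weakly dense sequence in $\mathcal G_k$, and let $G_{n,k}$ be its first term with $D_n(G_{n,k})\le\inf_{\mathcal G_k}D_n+1/n$. Let $I_{n,k}$ be the closed interval with center $G_{n,k}\{x\}$ and radius $D_n(G_{n,k})+1/k$. We combine these by the interval-intersection form of Lepski's rule, as used in Dattner et al.\ (2011). That is, $\tilde p_x$ is the midpoint of $I_{n,1}\cap\dots\cap I_{n,k}$ for the largest $k\le n$ that makes this set nonempty.

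\begin{theorem}\label{thm:bohr}
Let $F_Z$ be arbitrary and fix $x$. The following statements are equivalent:
\begin{enumerate}
\item $p_x$ is identified among discrete distributions;
\item $U$ is Bohr dense;
\item $\tilde p_x\to p_x$ almost surely for every mixture $F_Y$;
\item some estimator of $p_x$ is consistent for every mixture $F_Y$.
\end{enumerate}
\end{theorem}

The conditions in Theorems~\ref{thm:jump} and \ref{thm:bohr} are not the same.

\begin{theorem}\label{thm:sep}
There is an error with a bounded density for which all of the following hold.
\begin{enumerate}
\item[(a)] $U$ is Bohr dense, so every jump can be estimated consistently over the class of mixtures.
\item[(b)] Some $F_Y$ with a jump and some continuous $F_Y$ give the same distribution of $X$.
\item[(c)] No direct estimator of $p_x$ is asymptotically unbiased at every discrete $F_Y$.
\end{enumerate}
\end{theorem}

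\section{Conclusion}\label{sec:concl}

We determined which expectations of a latent variable can be estimated with no restriction on its distribution, when the measurement error has a density or an atom. In the first case identification must be supplemented by two conditions on $g$, and direct estimators achieve everything that is possible. In the second case identification is enough. For distribution functions, interval probabilities and jumps we found the exact requirement on an arbitrary error distribution.

Three problems remain. The first is to describe the estimable functions when the error has neither a density nor an atom. The second is to find a geometric form of the conditions in Theorem~\ref{thm:jump}, which by Theorem~\ref{thm:sep} cannot be Bohr density. The third is implementation. Criterion \eqref{eq:crit} was designed to prove consistency, and we have not studied its computation or its finite-sample performance.

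\appendix

\section{Mathematical proofs}\label{app:proofs}

Besides standard functional analysis, we use the following facts.
\begin{enumerate}
\item[(i)] The empirical distribution function $\hat F$ of $n$ observations from any $F$ satisfies $P(\|\hat F-F\|_\infty>u)\le2e^{-2nu^2}$ (Massart, 1990).
\item[(ii)] A pointwise limit of continuous real functions on a nonempty complete metric space has a dense set of continuity points. An indicator $\chi_B$ on $\R$ is such a limit if and only if $B$ is both $F_\sigma$ and $G_\delta$ (Kechris, 1995, Section 24).
\item[(iii)] If $\sigma$ is a finite atomless measure, then $T^{-1}\int_0^T|\F\sigma|^2\to0$ as $T\to\infty$ (Wiener's theorem).
\item[(iv)] Consider a real function on a product of two convex subsets of topological vector spaces, continuous and affine in each variable. If the first set is compact, the minimum over it and the supremum over the second set can be interchanged (Sion, 1958).
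\end{enumerate}
We also use that the $n$-fold products of two distributions satisfy $\|P^n-Q^n\|\le n\|P-Q\|$.

\subsection{Proofs for Sections \ref{sec:motiv} and \ref{sec:g}}

\pf{Lemma \ref{lem:dual}}
Suppose the infimum is $d>0$. Apply the Hahn--Banach theorem to the convex set $\mathcal C_k-\mathcal W$ in $(C_0,\|\cdot\|_w)$. It gives a linear functional $\ell$ with $|\ell(f)|\le\|f\|_w$ on $C_0$ and $\ell(f-W)\ge d$ for all $f\in\mathcal C_k$ and $W\in\mathcal W$. Since $\mathcal W$ is a linear space, $\ell$ vanishes on it, and $\ell(f_l)\ge d$ for $l\ge k$.

Because $\|f\|_w\le\|f\|_\infty$, the functional $\ell$ is integration against a finite signed measure $\sigma$. This measure annihilates $\mathcal W$, so $\sigma\in\mathcal N$. With $w_l\uparrow w$ as in Section~\ref{sec:motiv},
\[
\int w_l\,d|\sigma|=\sup\{\ell(\phi w_l):\phi\in C_0,\ |\phi|\le1\}\le1 .
\]
Hence $\int w\,d|\sigma|\le1$ and $\int|g|\,d|\sigma|\le M$. By \eqref{eq:fk} and dominated convergence, $\int g\,d\sigma=\lim_l\ell(f_l)\ge d$. This contradicts \eqref{eq:id}. \done

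\pf{Theorem \ref{thm:direct}}
Let $(l,k)$ be any pair with $Q_n(l,k)\le r$. Then $k\ge1/r$. For $f\in\mathcal C_k$,
\[
|EK_l(X)-\theta|\le|E(AK_l-f)(Y)|+|Ef(Y)-\theta|\le\|AK_l-f\|_wEw(Y)+\beta(k).
\]
Taking the infimum over $f$, and using the last term of $Q_n$, we obtain
\begin{equation}\label{eq:pair}
|EK_l(X)-\theta|\le rEw(Y)+\beta(1/r),\qquad \|K_l\|_\infty\le\|K_l'\|_L\le rn^{1/4}.
\end{equation}
With $r=r_n$ this proves \eqref{eq:bv}.

$(1\Rightarrow2)$. Fix $k$. We have $\|AK-AK_l\|_w\le\|K-K_l\|_\infty$, and the $K_l$ are dense in $C_0$. So Lemma~\ref{lem:dual} gives an $l$ for which the first term of $Q_n(l,k)$ is less than $1/k$. Hence $\limsup r_n\le2/k$.

$(2\Rightarrow3)$. Convergence in quadratic mean follows from \eqref{eq:bv}. Integration by parts gives
\begin{equation}\label{eq:parts}
\Big|\int K_l\,d(\hat F_X-F_X)\Big|\le\|K_l'\|_L\,\|\hat F_X-F_X\|_\infty .
\end{equation}
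By (i) and the Borel--Cantelli lemma, almost surely $\|\hat F_X-F_X\|_\infty\le n^{-1/4}$ for all large $n$. Then $|\hat\theta_n-E(\hat\theta_n)|\le r_n$.

The implications $3\Rightarrow4\Rightarrow1$ are immediate. \done

\pf{Theorem \ref{thm:unknown}}
By (i), with probability tending to one, both $\|\hat F_Z-F_Z\|_\infty$ and $\|\hat F_X-F_X\|_\infty$ are at most $N^{-1/4}/2$. On this event, \eqref{eq:parts} applied to $F_Z$ and to translates of $K_l$ gives
\[
|\hat Q_N(l,k)-Q_N(l,k)|\le\tfrac12N^{-1/4}\|K_l'\|_L\le\tfrac12Q_N(l,k)
\]
for all $l$ and $k$. Therefore $Q_N(\hat l,\hat k)\le3r_N$. By \eqref{eq:pair} and \eqref{eq:parts},
\[
|\tilde\theta_n-\theta|\le3r_N\{1+Ew(Y)\}+\beta\big(1/(3r_N)\big).
\]
The right side tends to zero by Theorem~\ref{thm:direct}. \done

\pf{Theorem \ref{thm:density}}
Sufficiency is Theorem~\ref{thm:direct}, and identification is clearly necessary. Let $T_n$ be consistent at every discrete member of $\mathcal P_g$. Since $Z$ has a density and translation is continuous in the norm $\|\cdot\|_L$, the map $y\mapsto\delta_y\star F_Z$ is continuous in total variation.

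Write $E_y$ for expectation when $F_Y=\delta_y$. The functions $y\mapsto\tan(E_y\arctan T_n)$ are continuous and converge pointwise to $g$. This proves Assumption~\ref{A1}.1.

Suppose Assumption~\ref{A1}.2 fails. Then $|g|/w$ is unbounded. Write $\theta(G):=\int g\,dG$. We construct a discrete distribution at which $T_n$ is inconsistent. Put $G_0:=\delta_0$ and $n_0:=1$, and at step $k\ge1$ make three choices in order.

First, choose $y_k$ with $|g(y_k)|\ge4^kn_{k-1}w(y_k)$. Put $m_k:=1/|g(y_k)|$, so that $m_k\le4^{-k}/n_{k-1}$ and $m_kw(y_k)\le4^{-k}$. Define
\[
G_k':=G_{k-1}+m_k(\delta_{y_k}-\delta_0).
\]
Second, by consistency at $G_k'$, choose $n_k>n_{k-1}$ such that $|T_{n_k}-\theta(G_k')|\le1/4$ with probability at least $1-4^{-k}$ under $G_k'$.

Third, by the definition of $w$ there are points $u$ arbitrarily close to $y_k$ with $|g(u)|\le w(y_k)$. Choose such a point $u_k$ with $\|(\delta_{u_k}-\delta_{y_k})\star F_Z\|\le4^{-k}/n_k$, and define
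\[
G_k:=G_{k-1}+m_k(\delta_{u_k}-\delta_0).
\]

Since $\sum m_k\le1/3$, all these measures are distributions, and $G_k$ converges in total variation to a discrete distribution $G$. Since $m_k|g(u_k)|\le4^{-k}$, we have $G\in\mathcal P_g$ and $\theta(G_k)\to\theta(G)$. On the other hand,
\[
|\theta(G_k')-\theta(G_{k-1})|=m_k|g(y_k)-g(0)|\to1 ,
\]
so $|\theta(G_k')-\theta(G)|\to1$. Finally,
\[
n_k\|(G-G_k')\star F_Z\|\le4^{-k}+2n_k\sum_{l>k}m_l\le2\cdot4^{-k}.
\]
Hence, under $G$ as well, $|T_{n_k}-\theta(G_k')|\le1/4$ with probability tending to one. This contradicts consistency at $G$. \done

\begin{applemma}\label{lem:env}
Let $\Gamma_1,\Gamma_2,\dots$ be bounded Borel functions. Then, almost surely,
\[
\max_{l\le n}\Big\{\frac1n\sum_{j=1}^n\Gamma_l(X_j)-n^{-1/4}\|\Gamma_l\|_\infty\Big\}\to\sup_lE\Gamma_l(X).
\]
\end{applemma}

\noindent\textit{Proof.}
By Hoeffding's inequality, outside an event of probability at most $2ne^{-\sqrt n/2}$, the $l$th sample mean is within $n^{-1/4}\|\Gamma_l\|_\infty$ of its expectation for every $l\le n$. These probabilities are summable. Outside the exceptional event the maximum is at most $\sup_lE\Gamma_l(X)$, and it is at least $E\Gamma_l(X)-2n^{-1/4}\|\Gamma_l\|_\infty$ for each $l\le n$. \done

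\pf{Theorem \ref{thm:atom}}
Let $\mathcal D:=\{\varphi\in L^\infty(F_X):0\le\varphi\le1/q\}$, which is convex and weak* compact. If $G\star F_Z=F_X$, then $qG\le F_X$, so $dG=\varphi\,dF_X$ for some $\varphi\in\mathcal D$. The solutions $G$ thus correspond to the nonempty compact set
\[
\mathcal D_0:=\Big\{\varphi\in\mathcal D:\int(AK)\varphi\,dF_X=\int K\,dF_X\text{ for all }K\in C_0\Big\}.
\]
The constraints force $\varphi\,dF_X$ to have mass one. Put
\[
J_v(K):=\int K\,dF_X-\frac1q\int(AK-v)_+\,dF_X .
\]
We claim that $L(v)=\sup_{K\in C_0}J_v(K)$.

First let $v$ be bounded, and define $\Lambda(\varphi,K):=\int K\,dF_X+\int(v-AK)\varphi\,dF_X$. Its supremum over $K$ is $\int v\varphi\,dF_X$ if $\varphi\in\mathcal D_0$, and is infinite otherwise. Its minimum over $\varphi\in\mathcal D$ is $J_v(K)$. The claim follows from (iv).

For general $v$, integrating $AK\le v+(AK-v)_+$ against $\varphi\,dF_X$ with $\varphi\in\mathcal D_0$ shows that $c:=\sup_KJ_v(K)\le L(v)$. For the reverse inequality we may assume $c<\infty$. Let $v_k:=\min\{v,k\}$. Since $J_{v_k}\le J_v$, we have $L(v_k)\le c$. The sets $\{\varphi\in\mathcal D_0:\int v_k\varphi\,dF_X\le c\}$ are therefore nonempty, compact and decreasing in $k$. A point in all of them satisfies $\int v\varphi\,dF_X\le c$ by monotone convergence. This proves the claim.

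The functional $J_v$ is continuous on $C_0$, and $J_v(K_l)=E\Gamma_{l,v}(X)$. Each $\Gamma_{l,v}$ is bounded because $v\ge0$. Lemma~\ref{lem:env} now gives $\hat L_n(v)\to L(v)$.

Let $g$ be identified and $F_Y\in\mathcal P_g$. Since $|g|\le g+2|g|\le3|g|$, both $L(g+2|g|)$ and $L(2|g|)$ are finite, and only solutions $G\in\mathcal P_g$ contribute to either infimum. All such solutions have $\int g\,dG=\theta$. Hence $L(g+2|g|)=\theta+L(2|g|)$. \done

\subsection{Proofs for Section \ref{sec:B}}

\pf{Corollary \ref{cor:cdf}}
If $U$ is dense, then $\mathcal N=\{0\}$ by continuity of Fourier transforms, and Theorem~\ref{thm:direct} applies. Otherwise $\Phi_Z$ vanishes on an open interval $I\subset(0,\infty)$ and on $-I$. Let $\psi$ be a smooth complex function with compact support in $I$. The measure $\sigma$ with density $\operatorname{Re}\F^{-1}\psi$ belongs to $\mathcal N$, and
\[
\sigma((-\infty,x])=\operatorname{Re}\frac1{2\pi}\int\psi(t)\frac{e^{-itx}}{-it}\,dt .
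\]
Neither $e^{-itx}$ nor $e^{-ity}-e^{-itx}$ vanishes identically on $I$. So $\psi$ can be chosen to make $\sigma((-\infty,x])$, or $\sigma((x,y])$, nonzero. The normalized positive and negative parts of $\sigma$ are the required distributions. \done

\pf{Corollary \ref{cor:events}}
The first statement follows from Theorem~\ref{thm:density} and (ii). For the second, suppose $\limsup_nE_y|T_n-\chi_B(y)|<1/2$ for every $y$. We may assume $0\le T_n\le1$. The functions $e_n(y):=E_yT_n$ are continuous, and
\[
B=\bigcup_k\bigcap_{n\ge k}\{e_n\ge\tfrac12\},\qquad \R\setminus B=\bigcup_k\bigcap_{n\ge k}\{e_n\le\tfrac12\}.
\]
Thus $B$ is both $F_\sigma$ and $G_\delta$. \done

\medskip
The next lemma shows that an atomless error can hide the concentration of $Y$ on a small set. For a density $f$, write $f^B:=f\chi_B/\int_Bf$.

\begin{applemma}\label{lem:cond}
Suppose $Z$ has no atom. Given $\varepsilon\in(0,1)$ and finitely many bounded probability densities on $[0,1]$, there is a closed set $B\subset[0,1]$ of Lebesgue measure at most $\varepsilon$ such that each of the densities satisfies $\int_Bf>0$ and $\|(f^B-f)\star F_Z\|_L\le\varepsilon$.
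\end{applemma}

\noindent\textit{Proof.}
Add the uniform density to the family. For a member $f$ and an integer $k\ne0$,
\[
\frac1T\int_0^T\|(fe^{2\pi ikt\,\cdot})\star F_Z\|_L\,dt
=\int_\R\frac1T\int_0^T\Big|\int f(u-z)e^{-2\pi iktz}dF_Z(z)\Big|\,dt\,du .
\]
The inner average tends to zero for each $u$, by (iii) applied to the atomless measure $f(u-z)\,dF_Z(z)$. It is bounded by the integrable function $(f\star F_Z)(u)$. Hence the left side tends to zero as $T\to\infty$.

Put $\eta:=\varepsilon/2$ and $R:=\eta^{-1}\chi_{[0,\eta]+\mathbb Z}$. Let $R_1$ be a Fej\'er mean of $R$, which is a trigonometric polynomial with constant term one. For $y\ne0$, the average of $|R-R_1|(ty)$ over $t\in[0,T]$ converges boundedly to $\int_0^1|R-R_1|$. It follows that
\[
\limsup_{T\to\infty}\frac1T\int_0^T\|(fR(t\,\cdot)-f)\star F_Z\|_L\,dt\le\int_0^1|R-R_1| .
\]
The right side can be made arbitrarily small. Summing over the family, we find one $t$ with $\|(fR(t\,\cdot)-f)\star F_Z\|_L\le\eta$ for every member $f$.

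Let $B:=\{y\in[0,1]:ty\in[0,\eta]+\mathbb Z\}$ and $c_f:=\eta^{-1}\int_Bf$. Comparing total masses gives $|c_f-1|\le\eta$. In particular $\int_Bf>0$, and the uniform density shows that $B$ has measure at most $2\eta$. Also $\|f^B-fR(t\,\cdot)\|_L=|1-c_f|\le\eta$, which gives the remaining bound. \done

\pf{Theorem \ref{thm:tri}}
\textbf{(a)} If $Z$ has an atom, apply Theorem~\ref{thm:atom}. Suppose it has none. For $\alpha\in\{0,1\}^{\mathbb N}$ we define densities $f_{\alpha,k}$ that depend only on $\alpha_1,\dots,\alpha_k$. Let $f_{\alpha,0}$ be uniform on $[0,1]$. Apply Lemma~\ref{lem:cond} with $\varepsilon=2^{-k}$ to the finitely many densities $f_{\alpha,k-1}$, and call the resulting set $B_k$. Put $f_{\alpha,k}:=f_{\alpha,k-1}$ if $\alpha_k=0$, and $f_{\alpha,k}:=f_{\alpha,k-1}^{B_k}$ if $\alpha_k=1$.

Let $G_\alpha$ be a weak limit point of these distributions as $k\to\infty$. The sequence $f_{\alpha,k}\star F_Z$ is Cauchy in total variation. Its limit must be $G_\alpha\star F_Z$, and its $k$th term is within $2^{-k}$ of that limit. Hence $\alpha\mapsto G_\alpha\star F_Z$ is continuous in total variation on the compact metric space $\{0,1\}^{\mathbb N}$.

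The set $B:=\limsup_kB_k$ has Lebesgue measure zero. If $\alpha$ has finitely many ones, then $G_\alpha$ has a density and $G_\alpha(B)=0$. If $\alpha_k=1$, all densities from step $k$ onward vanish outside the closed set $B_k$, so $G_\alpha(B_k)=1$. Thus $G_\alpha(B)=1$ when $\alpha$ has infinitely many ones. Both kinds of sequence are dense, so $\alpha\mapsto G_\alpha(B)$ has no point of continuity. But if $T_n$ were consistent, its expectations after truncation to $[0,1]$ would be continuous in $\alpha$ and would converge to $G_\alpha(B)$. By (ii), $B$ is not estimable.

\medskip
\noindent\textbf{(b)} If $Z$ has a density, apply Corollary~\ref{cor:events}. Otherwise there is a Borel set $S_0$ of Lebesgue measure zero with $q:=F_Z(S_0)>0$. By Fubini's theorem, $F_Z(S_0+a)=0$ for almost every $a$. We can therefore choose successively a point $a_l$ in the $l$th open interval with rational endpoints so that $F_Z(S_0+a_l-a_j)=0$ whenever $l\ne j$. The set $B:=\{a_1,a_2,\dots\}$ is countable and dense, so it is not $G_\delta$. We show that it is estimable.

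Let $S:=S_0\setminus\bigcup_{l\ne j}(S_0+a_l-a_j)$. Then $F_Z(S)=q$, and the sets $a_l+S$ are disjoint. With $E_k:=\bigcup_{l>k}(a_l+S)$, we have
\[
q\sum_{l>k}p_{a_l}\le P(X\in E_k)\to0 .
\]
Consider the countable family of functions $K_l+c+q^{-1}\chi_{E_k}$, where $c$ is rational and $AK_l+c\ge\chi_{\{a_1,\dots,a_k\}}$ on $\R$. Each has expectation at least $P(Y\in B)$ when evaluated at $X$.

Since $\mathcal N=\{0\}$, the functions $AK_l$ are dense in $C_0$. Also $\chi_{\{a_1,\dots,a_k\}}$ is a decreasing limit of functions in $C_0$. So for fixed $k$ the infimum of these expectations is $\sum_{l\le k}p_{a_l}+q^{-1}P(X\in E_k)$. The infimum over the whole family is therefore $P(Y\in B)$. Lemma~\ref{lem:env}, applied to the negatives of these functions, gives a consistent estimator.

The last statement of the theorem follows from (a), (b) and Corollary~\ref{cor:cdf}. \done

\subsection{Proofs for Section \ref{sec:px}}

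\pf{Theorem \ref{thm:jump}}
The function $K_H$ is real, is bounded by $\int_U|H/\Phi_Z|$, and satisfies $AK_H=\F H$ by Fubini's theorem. Hence $E(\hat p_x)=E(\F H)(Y-x)$, and \eqref{eq:jb} follows.

$(1\Rightarrow2)$. By \eqref{eq:id}, $\sigma\{x\}=0$ for all $\sigma\in\mathcal N$, and $\mathcal N$ is invariant under translation.

$(2\Rightarrow3)$. By \eqref{eq:id}, $g=\chi_{\{0\}}$ is identified. For this $g$ we have $w=1$, and we may take $f_k(y)=(1-k|y|)_+$. If $k\ge1/h$, every member of $\mathcal C_k$ lies between $\chi_{\{0\}}$ and $\chi_{(-h,h)}$. Lemma~\ref{lem:dual} gives a function $\F H\in\mathcal W_2$ within $\varepsilon$ of such a member. Replacing $H$ by its real part, which is even, replaces $\F H$ by its even part and preserves the inequalities.

$(3\Rightarrow4)$. Use \eqref{eq:jb} with $h=\varepsilon=1/k$, and let $k\to\infty$ so slowly that the variance bound tends to zero.

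The implication $4\Rightarrow1$ is immediate. \done

\medskip
The possible zero sets of characteristic functions were described by Il'inskii (1975). We include a proof of the version we need.

\begin{applemma}\label{lem:anyU}
Every open symmetric set containing zero is the set $U$ of some error with a bounded density.
\end{applemma}

\noindent\textit{Proof.}
Suppose the set contains $(-a,a)$. The function $\Phi_0(t):=(1-|t|/a)_+^2$ is the transform of
\[
f_0(y)=\frac{2}{\pi ay^2}\Big(1-\frac{\sin ay}{ay}\Big),
\]
which is bounded and exceeds a positive multiple of $(1+y^2)^{-1}$. Take even, nonnegative, smooth, compactly supported functions $\psi_k$, $k\ge1$, such that the union of the sets $\{\psi_k>0\}$ is the given set. Choose $c_k>0$ with $\sum_kc_k|\F^{-1}\psi_k|\le f_0$. Then $f_0+\sum_kc_k\F^{-1}\psi_k$ lies between $0$ and $2f_0$. Its transform $\Phi_0+\sum_kc_k\psi_k$ is positive on the given set and zero elsewhere. It remains to normalize. \done

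\pf{Corollary \ref{cor:sparse}}
\textbf{(a)} Let $\pi_k$ be probability measures with $(\F\pi_k)(y)\to0$ for every $y\ne0$. For any finite signed measure $\sigma$, bounded convergence gives
\begin{equation}\label{eq:avg}
\int e^{-itx}(\F\sigma)(t)\,d\pi_k(t)=\int(\F\pi_k)(y-x)\,d\sigma(y)\to\sigma\{x\}.
\end{equation}
If each $\pi_k$ is carried by $U$, statement 2 of Theorem~\ref{thm:jump} follows. Uniform distributions on intervals whose lengths tend to infinity have the required property. So do the uniform distributions on $\{j^{3/2}:j\le k\}$, because $yj^{3/2}$ is equidistributed modulo one for each $y\ne0$ (Kuipers and Niederreiter, 1974, Chapter 1). For the last statement, apply Lemma~\ref{lem:anyU} to a union of intervals centered at $0$ and $\pm j^{3/2}$, with total length less than $\min\{\varepsilon,1/2\}$. This union is not dense, so Corollary~\ref{cor:cdf} applies.

\medskip
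\noindent\textbf{(b)} Rescale a fixed smooth compactly supported density so that its support lies in the interval of length $cT$, and let $H$ be its even part. Then $(\F H)(0)=1$, $\int H^2=O(1/T)$ and $|(\F H)(u)|\le C_1(1+T|u|)^{-s-1}$. The absolute bias is therefore at most a constant times
\[
\int_0^\infty T(1+Tu)^{-s-2}P(0<|Y-x|<u)\,du=O(T^{-s}).
\]
Since $X$ has a bounded density, Plancherel's theorem bounds the variance by a constant times $n^{-1}\int_U|H/\Phi_Z|^2=O(T^{2\rho-1}/n)$. Take $T=n^{1/(2s+2\rho-1)}$.

For the examples, use the construction in Lemma~\ref{lem:anyU} with $a=1$ and $\psi_k(t)=\psi(4^{-k}t)$, where $\psi$ is a nonzero bump supported in $1\le|t|\le2$. Then $|\F^{-1}\psi_k(y)|\le C_24^k(1+y^2)^{-1}$. For $\rho>1$ we may thus take $c_k$ to be a small multiple of $4^{-k\rho}$. \done

\begin{applemma}\label{lem:bohr}
Each Bohr set meets every sufficiently long interval. If $U$ is Bohr dense and $F$ and $G$ are mixtures, then
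\begin{equation}\label{eq:key}
|F\{x\}-G\{x\}|\le\sup_{t\in U}|(\F F)(t)-(\F G)(t)| .
\end{equation}
\end{applemma}

\noindent\textit{Proof.}
Let $\mathcal B$ be the set \eqref{eq:bohr}. By compactness of the torus, there are $u_1,\dots,u_m$ such that for each $t$ some $u_l$ satisfies $|e^{ity_j}-e^{iu_ly_j}|<\varepsilon$ for all $j$. Then $t+t_0-u_l\in\mathcal B$, which proves the first statement.

Next we show that $U\cap\mathcal B$ is unbounded. Given $T>0$, choose $t'\in\mathcal B$ with $t'>2T$. The Bohr set centered at $t'$, with frequencies $y_1,\dots,y_d,\pi/t'$ and a small radius, is contained in $\mathcal B$. It misses $[-T,T]$, because $\operatorname{Re}e^{i\pi t/t'}\ge0$ there. By assumption it meets $U$.

Let $\sigma_d$ be the discrete part of $F-G$. Fix $t_0$ and $\varepsilon$, and let $y_1,\dots,y_d$ carry all but $\varepsilon$ of $|\sigma_d|$. On the corresponding Bohr set, $|\F\sigma_d-(\F\sigma_d)(t_0)|\le4\varepsilon$. Let $|t|\to\infty$ within its intersection with $U$. The transform of the absolutely continuous part of $F-G$ tends to zero by the Riemann--Lebesgue lemma. Hence the right side of \eqref{eq:key} is at least $|(\F\sigma_d)(t_0)|-4\varepsilon$. As $t_0$ and $\varepsilon$ are arbitrary, it is at least $\|\F\sigma_d\|_\infty$, which is at least $|\sigma_d\{x\}|$ by \eqref{eq:avg}. \done

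\pf{Theorem \ref{thm:bohr}}
$(1\Rightarrow2)$. Suppose the set \eqref{eq:bohr} misses $U$. Let $\psi$ be smooth on the unit circle, with $\psi(1)=1$ and $\psi(z)=0$ for $|z-1|\ge\varepsilon$. Its Fourier series converges absolutely. So $\prod_j\psi(e^{i(t-t_0)y_j})$ is the transform of a nonzero discrete complex measure, and it vanishes on $U$. Since $F_Z$ is real, the real and imaginary parts of this measure belong to $\mathcal N$. Translate a nonzero one so that it has an atom at $x$. Its normalized positive and negative parts contradict statement 1.

$(2\Rightarrow3)$. By Hoeffding's inequality, almost surely $\max_{l\le n}|\hat\Phi_X(t_l)-\Phi_X(t_l)|\le n^{-1/3}$ for all large $n$. Hence $D_n(F_Y)\to0$ almost surely. We argue on this event.

From any sequence in $\mathcal G_k$ one can extract a subsequence along which the weights and locations converge, and the densities converge weak* in $L^\infty$. The limit is in $\mathcal G_k$, and only its first component charges $x$. Thus $\mathcal G_k$ is weakly compact, and $G\mapsto G\{x\}$ is continuous on it. Truncating a mixture $F_Y$ and moving the removed mass to $x$ shows that $d_k:=\inf_{G\in\mathcal G_k}\|G-F_Y\|\to0$. Also $\limsup_nD_n(G_{n,k})\le d_k$.

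We claim that, for each fixed $k$, $p_x\in I_{n,k}$ for all large $n$. If not, there is a subsequence along which $p_x\notin I_{n,k}$, $G_{n,k}\to G\in\mathcal G_k$ weakly, and $D_n(G_{n,k})\to d$. Then $|p_x-G\{x\}|\ge d+1/k$. But each $t_l$ eventually enters the maximum that defines $D_n$, so $|(\F F_Y)(t_l)-(\F G)(t_l)|\le d$ for all $l$. By continuity this bound holds throughout $U$. Now \eqref{eq:key} gives $|p_x-G\{x\}|\le d$, a contradiction.

Fix $k$. For large $n$ the intervals $I_{n,1},\dots,I_{n,k}$ all contain $p_x$, so $\tilde p_x\in I_{n,k}$. Therefore $\limsup_n|\tilde p_x-p_x|\le2(d_k+1/k)$. Letting $k\to\infty$ proves statement 3.

The implications $3\Rightarrow4\Rightarrow1$ are immediate. \done

\pf{Theorem \ref{thm:sep}}
We construct a Riesz product whose transform is constant on an open Bohr dense set.

\smallskip
\noindent\textit{Step 1: the frequencies.}
Divide the positive integers into consecutive blocks, with $b^2$ elements in block $b$. We define integers $a_l$ and $\omega_l$ recursively. Write $S_0:=0$ and $S_l:=\sum_{j\le l}(\omega_j+a_j)$. Let $T_b$ be the value of $S_l$ at the last index before block $b$, with $T_1=0$. In block $b$, let $a_l$ take each of the values $T_b+2,\dots,T_b+b+1$ exactly $b$ times, and put
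\[
\omega_l:=2S_{l-1}+6(T_b+b+1)+4 .
\]
A \emph{word} is a sequence $\lambda_l\in\{0,\pm\omega_l\pm a_l\}$ with finitely many nonzero entries. Its \emph{frequency} is $\lambda=\sum_l\lambda_l$, and its \emph{weight} is $4^{-r}$, where $r$ is the number of nonzero entries. Its \emph{pattern} is the sequence of signs of its entries, with values in $\{0,\pm1\}$. If the last nonzero entry has index $l$ in block $b$, then
\begin{equation}\label{eq:gap}
S_{l-1}+5b+4\le\omega_l-a_l-S_{l-1}\le|\lambda|\le S_l .
\end{equation}

Call a word \emph{special} if its only nonzero entries are $\lambda_l=\omega_l+a$ and $\lambda_j=-\omega_j+a$, where $j<l$ lie in the same block $b$ and $a_j=a_l=a$. We claim that its frequency is at distance at least $4$ from that of any other word.

Suppose first that the two patterns differ in block $b$ or later. Let $k$ be the largest index at which they differ. The entries at $k$ differ by at least $\omega_k-2a_k$. The earlier entries contribute at most $2S_{k-1}$ to the difference of frequencies. The later entries can differ only at $j$ and $l$, and contribute at most $4a$. The distance is thus at least $\omega_k-2a_k-2S_{k-1}-4a\ge4$.

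Otherwise the difference of frequencies is $u-2ea$, where $e\in\{0,1,2\}$ and $u$ is the frequency of a word supported before block $b$. If $e\ge1$, the distance is at least $2a-T_b\ge4$. If $e=0$, that word is nonzero, and $|u|\ge4$ by \eqref{eq:gap}. This proves the claim.

\smallskip
\noindent\textit{Step 2: the set $U$.}
Let $U$ be the union of $(-1,1)$ and the intervals $\pm\lambda+(-1,1)$, where $\lambda$ runs over the special frequencies. By Lemma~\ref{lem:anyU}, it is the set $U$ of an error with a bounded density.

Let $\mathcal B$ be the Bohr set \eqref{eq:bohr}, and let $\mathcal B'$ be the same set with radius $\varepsilon/2$. The set $\mathcal B'$ is open and meets every long interval. So for large $b$ it contains a point $t$ with $|t-2a|<1$ for some $a\in\{T_b+2,\dots,T_b+b+1\}$. Block $b$ has $b$ indices with $a_l=a$. For large $b$, the pigeonhole principle gives two of them, $j<l$, with
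\[
|e^{i(\omega_l-\omega_j)y}-1|<\varepsilon/2\qquad\text{for }y=y_1,\dots,y_d .
\]
Then $t+\omega_l-\omega_j\in U\cap\mathcal B$. Hence $U$ is Bohr dense, and Theorem~\ref{thm:bohr} gives (a).

\smallskip
\noindent\textit{Step 3: the hidden jump.}
Define
\[
R_m(y):=\prod_{l\le m}\{1+\cos(\omega_ly)\cos(a_ly)\}.
\]
This is the weighted sum of $e^{i\lambda y}$ over the words supported in $\{1,\dots,m\}$. It is nonnegative and $2\pi$-periodic, and has mean one by \eqref{eq:gap}. Let $\kappa$ be a real even Schwartz function with $\F\kappa=1$ on $[-1,1]$ and $\F\kappa=0$ outside $[-2,2]$. On each interval $I$ of length $2\pi$ we have $\int_IR_m|\kappa|\le2\pi\sup_I|\kappa|$. The signed measures $R_m\kappa\,dy$ are therefore bounded in norm and have uniformly small tails. A subsequence converges, against all bounded continuous functions, to a finite real measure $\tau$.

The transform $(\F\tau)(t)$ is the weighted sum of $(\F\kappa)(t-\lambda)$ over all words, and this sum is locally finite by \eqref{eq:gap}. By Step 1, $\F\tau$ equals $1$ on $(-1,1)$ and $1/16$ on the rest of $U$. By \eqref{eq:gap} it vanishes on arbitrarily long intervals, so \eqref{eq:avg} shows that $\tau$ has no atoms. Hence
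\[
\sigma:=\delta_0-16\tau+15\kappa\,dy
\]
has a transform that vanishes on $U$, and its only atom is a unit mass at zero. Its normalized positive and negative parts prove (b).

Finally, suppose a direct estimator of $p_x$ is asymptotically unbiased at every discrete $F_Y$. By \eqref{eq:bp} it is asymptotically unbiased at every $F_Y$. Applied to translates of the two distributions in (b), this is impossible, which proves (c). \done

\section{Extension to multivariate and non-additive errors}\label{app:ext}

Let $Y$ take values in a nonempty closed set $\mathcal Y\subset\R^d$. Given $Y=y$, let $X\in\R^{d'}$ have a known distribution $\Pi_y$. Identification, estimability and Assumption~\ref{A1} are defined as before, relative to $\mathcal Y$.

\begin{apptheorem}
Suppose $y\mapsto\Pi_y$ is continuous in total variation. If $\mathcal Y$ is unbounded, suppose also that $\Pi_y(B)\to0$ as $|y|\to\infty$ for each bounded Borel set $B$. Then a Borel function $g:\mathcal Y\to\R$ is estimable if and only if it is identified and satisfies Assumption~\ref{A1}. In that case a direct estimator converges in quadratic mean for every $F_Y\in\mathcal P_g$.
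\end{apptheorem}

\noindent\textit{Proof.}
The operator $(AK)(y):=\int K\,d\Pi_y$ maps $C_0(\R^{d'})$ into $C_0(\mathcal Y)$. A finite signed measure annihilates its range exactly when $\int\Pi_y\,d\sigma(y)=0$, and such a measure has total mass zero. With this definition of $\mathcal N$, both \eqref{eq:id} and the proof of Lemma~\ref{lem:dual} for $\mathcal W_1$ are unchanged. Replace $\|K_l'\|_L$ by $\|K_l\|_\infty$ in \eqref{eq:crit}. The proof of Theorem~\ref{thm:direct} then gives \eqref{eq:bv} and $r_n\to0$. The proof of necessity in Theorem~\ref{thm:density} used only continuity in total variation, and applies with any fixed point of $\mathcal Y$ in place of zero. \done

\medskip
The hypotheses hold for additive errors with a density on $\R^d$. They also hold for Poisson counts with mean $Y\in[0,\infty)$, and for binomial counts with success probability $Y\in[0,1]$.

\section*{References}
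\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Belomestny, D., Goldenshluger, A., 2021. Density deconvolution under general assumptions on the distribution of measurement errors. Annals of Statistics 49, 615--649.

Boeken, P., Skapinakis, E., Genin, K., Mooij, J.M., 2026. Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

Butucea, C., Comte, F., 2009. Adaptive estimation of linear functionals in the convolution model and applications. Bernoulli 15, 69--98.

Carrasco, M., Florens, J.-P., 2011. A spectral method for deconvolving a density. Econometric Theory 27, 546--581.

Cover, T.M., 1973. On determining the irrationality of the mean of a random variable. Annals of Statistics 1, 862--871.

Dattner, I., Goldenshluger, A., Juditsky, A., 2011. On deconvolution of distribution functions. Annals of Statistics 39, 2477--2501.

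Dembo, A., Peres, Y., 1994. A topological criterion for hypothesis testing. Annals of Statistics 22, 106--117.

Devroye, L., 1989. Consistent deconvolution in density estimation. Canadian Journal of Statistics 17, 235--239.

Fan, J., 1991. On the optimal rates of convergence for nonparametric deconvolution problems. Annals of Statistics 19, 1257--1272.

Gugushvili, S., van Es, B., Spreij, P., 2011. Deconvolution for an atomic distribution: rates of convergence. Journal of Nonparametric Statistics 23, 1003--1029.

Hall, P., Lahiri, S.N., 2008. Estimation of distributions, moments and quantiles in deconvolution problems. Annals of Statistics 36, 2110--2134.

Il'inskii, A.I., 1975. On the zeros and the argument of a characteristic function. Theory of Probability and its Applications 20.

Johannes, J., 2009. Deconvolution with unknown error distribution. Annals of Statistics 37, 2301--2323.

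Kaiser, H., 2025. Deconvolution of arbitrary distribution functions and densities. arXiv:2510.04742.

Katznelson, Y., 1973. Sequences of integers dense in the Bohr group. Proceedings of the Royal Institute of Technology, Stockholm.

Kechris, A.S., 1995. Classical Descriptive Set Theory. Springer, New York.

Kuipers, L., Niederreiter, H., 1974. Uniform Distribution of Sequences. Wiley, New York.

Le Cam, L., Schwartz, L., 1960. A necessary and sufficient condition for the existence of consistent estimates. Annals of Mathematical Statistics 31, 140--150.

Lee, M., Hall, P., Shen, H., Marron, J.S., Tolle, J., Burch, C., 2013. Deconvolution estimation of mixture distributions with boundaries. Electronic Journal of Statistics 7, 323--341.

L\"ucking, S., 2014. The Daugavet property and translation-invariant subspaces. Studia Mathematica 221, 269--291.

Massart, P., 1990. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. Annals of Probability 18, 1269--1283.

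Meister, A., 2009. Deconvolution Problems in Nonparametric Statistics. Springer, Berlin.

Mynbaev, K., Martins-Filho, C., Brown, C., 2026. Estimation of distribution functions, their jumps and interval probabilities under measurement error. arXiv:2608.13152.

Odell, E., Rosenthal, H.P., 1975. A double-dual characterization of separable Banach spaces containing $\ell^1$. Israel Journal of Mathematics 20, 375--384.

Pensky, M., 2017. Minimax theory of estimation of linear functionals of the deconvolution density with or without sparsity. Annals of Statistics 45, 1516--1541.

Saeki, S., 1980. Bohr compactification and continuous measures. Proceedings of the American Mathematical Society 80, 244--246.

Sion, M., 1958. On general minimax theorems. Pacific Journal of Mathematics 8, 171--176.

van Es, B., Gugushvili, S., Spreij, P., 2008. Deconvolution for an atomic distribution. Electronic Journal of Statistics 2, 265--297.

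Werner, D., 1997. The Daugavet equation for operators on function spaces. Journal of Functional Analysis 143, 117--128.

\endgroup
\end{document}
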